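# A fermionic Khintchine inequality and explicit channels with the optimal two-copy entropy ratio at every Rényi order

Claude

*Autonomous unpublished manuscript*

## Abstract

For anticommuting Hermitian involutions $\gamma_l$ and $K\times K$ matrices $M_l$, we bound the operator norm of $\sum_l M_l\otimes\gamma_l$ by $6(4+\log K)$ times the larger of the row and column norms of the coefficients. The number of generators does not enter. We deduce an additive rank uncertainty principle for certain unitaries that have a sparse cyclic Weyl expansion with matrix coefficients.

For each prime $p\ge5$, the Weyl labels on a parabola then give a closed-form channel with output dimension $p$, equal to the average of two partial traces. As $p\to\infty$, the ratio of its two-copy to its one-copy minimum output Rényi entropy tends to $1$, uniformly over all orders in $[0,\infty]$. Additivity would give $2$, and no channel can give less than $1$. At order one, both entropies are $\frac12\log p+O(\log\log p)$. At order zero, we obtain an explicit matrix space of minimum rank $\Omega(p/\log^4p)$ whose tensor square contains a matrix of rank $2p-1$.

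The input dimension is exponential in $p$. The best power of the logarithm, the behaviour of further copies, and the rank profile for scalar Weyl coefficients are left open.

## 1 Profiles and the main theorems

Logarithms are natural unless a base is shown. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm. A *Clifford system* is a family of Hermitian matrices with

$$\gamma_l\gamma_{l'}+\gamma_{l'}\gamma_l=2\delta_{ll'}I .$$

For a tuple $M=(M_1,\dots,M_m)$, put

$$\sigma(M)=\max\Big\{\Big\|\sum_l M_lM_l^*\Big\|,\ \Big\|\sum_l M_l^*M_l\Big\|\Big\}^{1/2}.$$

**Theorem 1 (Fermionic Khintchine inequality).** *For every Clifford system $\gamma_1,\dots,\gamma_m$ and all $M_1,\dots,M_m\in M_K(\mathbb C)$,*

$$\sigma(M)\le\Big\|\sum_{l=1}^m M_l\otimes\gamma_l\Big\|\le 6(4+\log K)\,\sigma(M).$$

*When $K$ is a power of $2$, the factor on the right cannot be replaced by anything smaller than $\sqrt{2\log_2K}$.*

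We apply this to cyclic Weyl operators. For $d\ge2$, let $\omega_d=e^{2\pi i/d}$, $Xe_j=e_{j+1}$ and $Ze_j=\omega_d^je_j$. Write $W_g=X^aZ^b$ for $g=(a,b)\in(\mathbb Z/d)^2$.

Let $B$ be a finite-dimensional Hilbert space. An operator on $\mathbb C^d\otimes B$ has a unique expansion $U=\sum_gW_g\otimes C_g$, and $s_W(U)$ denotes the number of nonzero $C_g$. A vector $\xi\in\mathbb C^d\otimes B$ is also a $d\times\dim B$ matrix, so it has a rank. Define

$$r(U)=\min_{\xi\ne0}\big(\operatorname{rank}\xi+\operatorname{rank}U\xi\big),\qquad v_d(s)=\max\{r(U):U\text{ unitary},\ s_W(U)\le s\},$$

where $B$ may vary. Testing on a vector of rank one gives $v_d(s)\le s+1$.

Let $S=(g_1,\dots,g_m)$ be a list of labels $g_l=(a_l,b_l)$. Let $c_l$ be exterior multiplication by the $l$-th basis vector on $\Lambda(\mathbb C^m)$. Take $B=\mathbb C^d\otimes\Lambda(\mathbb C^m)$ and set

$$z_g=W_g\otimes\overline{W_g},\qquad U_S=\frac1{\sqrt m}\sum_{l=1}^m\big(z_{g_l}\otimes c_l+z_{g_l}^*\otimes c_l^*\big).\tag{1}$$

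By Lemma 8 below, $U_S$ is a Hermitian unitary with $s_W(U_S)\le2m$. The bias of $S$ is

$$\lambda(S)=\max_{(u,v)\ne(0,0)}\Big|\frac1m\sum_l\cos\frac{2\pi(b_lu-a_lv)}d\Big|.$$

For a prime $d=p\ge5$, let $U_p$ be the operator (1) for the parabola $S=((x,x^2))_{1\le x\le p-1}$, and put

$$L_p=21(2+\log p).$$

We write $\Pi$ both for an orthogonal projection on $\mathbb C^d$ and for $\Pi\otimes I_B$.

**Theorem 2 (Additive rank uncertainty).** *For every $d\ge2$, every list $S$, and every orthogonal projection $\Pi$ of rank $k\ge1$ on $\mathbb C^d$,*

$$\|\Pi U_S\Pi\|\le12(2+\log d)\big(k/d+\lambda(S)\sqrt k\big)^{1/2}.\tag{2}$$

*For primes $p\ge5$,*

$$\|\Pi U_p\Pi\|\le L_p(k/p)^{1/4},\qquad r(U_p)\ge p/L_p^4.\tag{3}$$

*There is an absolute constant $c>0$ such that $cs/\log^5d\le v_d(s)\le s+1$ whenever $2\le s\le d$.*

For a probability vector $x$, let $H_\alpha(x)=(1-\alpha)^{-1}\log\sum_ix_i^\alpha$, extended by limits to $\alpha=0,1,\infty$. For a density matrix, apply this to its spectrum. For a channel $\mathcal N$, let $H^{\min}_\alpha(\mathcal N)$ be the minimum of $H_\alpha(\mathcal N(\rho))$ over input states. Our channel and comparison spectrum are

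$$\mathcal N_p(\rho)=\tfrac12\operatorname{Tr}_B\big(\rho+U_p\rho U_p\big),\qquad \nu_p=\Big(\frac12,\underbrace{\frac1{4(p-1)},\dots,\frac1{4(p-1)}}_{2(p-1)}\Big).$$

The output dimension is $p$ and the input dimension is $p^22^{p-1}$.

**Theorem 3 (Optimal two-copy ratio).** *There is an absolute constant $C$ such that, for every prime $p\ge5$ and every $\alpha\in[0,\infty]$,*

$$\Big(1-C\frac{\log\log p}{\log p}\Big)H_\alpha(\nu_p)\le H_\alpha^{\min}(\mathcal N_p)\le H_\alpha^{\min}(\mathcal N_p\otimes\mathcal N_p)\le H_\alpha(\nu_p).$$

*A single maximally entangled input gives the last bound at all orders. For every prime $p>2^{600}$, additivity fails at all orders simultaneously.*

The middle inequality holds for every channel, so the limiting ratio $1$ is the smallest possible.

**Corollary 4 (Minimum rank).** *For a prime $p\ge5$, let $\mathcal V_p$ be the space of $p\times2\dim B$ matrices $[\,\xi\ \ U_p\xi\,]$. Every nonzero member of $\mathcal V_p$ has rank at least $p/L_p^4$. The span $\mathcal V_p\otimes\mathcal V_p$ of their Kronecker products contains a matrix of rank $2p-1$.*

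The starting point is Eriksson's work on Weyl expansions with scalar coefficients [1]. His transfer theorems say that, for a factor $2^k$ or $3^k$ of the dimension, the minimum rank under a support budget is attained by a tensor product. Minimum rank is also multiplicative when one of two matrix spaces is diagonal [3]. Corollary 4 shows that for general matrix spaces even the exponent in such a product law fails, with a sparse Weyl operator as the witness. Theorem 2 bounds a sum of two ranks, as Tao's scalar theorem bounds a sum of two support sizes [2]. A lower bound of order $\sqrt p$ would give no polynomial violation in Corollary 4.

Additivity of minimum output entropy was disproved for every $\alpha>1$ by Hayden and Winter [4], at and near $\alpha=0$ by Cubitt, Harrow, Leung, Montanaro and Winter [5], and at $\alpha=1$ by Hastings [6]. Leung, Lovitz, Nechita and Wu cover every positive order [7]. The random channels in [4] already approach ratio $1$ at each fixed $\alpha>1$. The guaranteed rank saving in [5] is from $d^2$ to $d^2-1$.

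At order one, Wang obtains a gap that is a small positive fraction of the number of output qubits [8], and deterministic constructions appear in [9, 10, 11]. Zhen, Zhu, Chen and Wang obtain almost one bit at all orders simultaneously [12]. The closest comparison is the closed-form construction of Zhen, Chen and Wang [13]. It gives a gap greater than $g$ on $15\lceil2g\rceil$ output qubits, at all orders above a prescribed positive threshold. Theorem 3 gives the optimal ratio with one closed-form family, uniformly down to order zero.

Noncommutative Khintchine inequalities in $L_q$ norms are classical [14], and fermionic versions are known [15, 16]. Passing from tracial moments to the operator norm brings in the dimension of the Clifford representation, which is exponential in $m$. Theorem 1 instead estimates moments in an arbitrary state of the Clifford algebra.

Several ingredients are borrowed. The sign change under cyclic rotation is the idea of Rosset's proof of the Amitsur–Levitzki identity [17]. Bounding an odd fermionic operator through its anticommutator is a familiar device; see Christiansen [18]. Lemma 5 is due to Haagerup and Pisier [19], the small-bias estimate follows Ambainis and Smith [20], and the conjugate-channel input is that of [4, 6]. The new steps are the moment recursion of Section 2 and its use with the involution (1).

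## 2 Rotation identities and the Khintchine bound

Fix a Clifford system $\gamma_1,\dots,\gamma_m$ in $M_N(\mathbb C)$. Let $\mathcal A$ be a unital $C^*$-algebra with a tracial state $\tau$. Let $\psi$ be any state on $M_N(\mathbb C)$, and put $\varphi=\tau\otimes\psi$. The state $\psi$ is not assumed tracial.

A *letter* is an element $T=\sum_lM_l\otimes\gamma_l$ with $M_l\in\mathcal A$ and $\sigma(M)\le1$. A *word of length $q$* is a product of $q$ letters, which may be different. The adjoint of a letter is a letter. So is the product of a letter, on either side, with a contraction from $\mathcal A$.

Put $\mu_0=1$ and, for $q\ge1$,

$$\mu_q=\sup\varphi(w^*w),$$

over all $\mathcal A,\tau,\psi$ and all words $w$ of length $q$. Every letter has norm at most $m$, so $\mu_q$ is finite. By Cauchy–Schwarz,

$$|\varphi(w)|\le(\mu_i\mu_j)^{1/2}\qquad\text{for every word }w\text{ of length }i+j.\tag{4}$$

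**Lemma 5 (Free coefficients).** *Let $u_1,\dots,u_m$ be free generators of the free group $F_m$, acting in its left regular representation. For $M_l\in\mathcal A$, both $\sum_lM_l\otimes u_l$ and $\sum_lM_l\otimes u_l^*$ have norm at most $2\sigma(M)$ in $\mathcal A\otimes_{\min}C_r^*(F_m)$.*

*Proof.* Let $P_l$ and $Q_l$ project onto the reduced words beginning with the $l$-th generator and with its inverse, respectively. These $2m$ projections are mutually orthogonal, and $u_l=P_lu_l+u_lQ_l$. Hence

$$\Big\|\sum_lM_l\otimes P_lu_l\Big\|^2=\Big\|\sum_lM_l^*M_l\otimes u_l^*P_lu_l\Big\|\le\sigma(M)^2,$$

$$\Big\|\sum_lM_l\otimes u_lQ_l\Big\|^2=\Big\|\sum_lM_lM_l^*\otimes u_lQ_lu_l^*\Big\|\le\sigma(M)^2.$$

The triangle inequality gives the first assertion, and taking adjoints gives the second. □

**Lemma 6 (Rotation).** *For $q\ge1$ and letters $T_1,\dots,T_{2q}$,*

$$\big|\varphi(T_1T_2\cdots T_{2q})+\varphi(T_2\cdots T_{2q}T_1)\big|\le8(2q-1)\mu_{q-1}.$$

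*Proof.* Write $T_j=\sum_lM_l^{(j)}\otimes\gamma_l$ and expand both words. Since $\tau$ is a trace, the index tuple $(l_1,\dots,l_{2q})$ has the same scalar coefficient

$$\tau\big(M^{(1)}_{l_1}\cdots M^{(2q)}_{l_{2q}}\big)$$

in both expansions. Moving $\gamma_{l_1}$ past the other $2q-1$ generators gives

$$\gamma_{l_1}\gamma_{l_2}\cdots\gamma_{l_{2q}}+\gamma_{l_2}\cdots\gamma_{l_{2q}}\gamma_{l_1}=2\sum_{j=2}^{2q}(-1)^j\delta_{l_1l_j}\,\gamma_{l_2}\cdots\widehat{\gamma_{l_j}}\cdots\gamma_{l_{2q}},$$

where the hat denotes omission. The sum in the lemma therefore equals $2\sum_{j=2}^{2q}(-1)^jE_j$, with

$$E_j=\sum_l\varphi\big(M_l^{(1)}T_2\cdots T_{j-1}M_l^{(j)}T_{j+1}\cdots T_{2q}\big).$$

Enlarge the coefficient algebra to $\mathcal A'=\mathcal A\otimes_{\min}C^*_r(F_m)$. Give it the product of $\tau$ with the canonical trace $\tau_F$, and let $\varphi'$ be the corresponding product state with $\psi$. Put

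$$x=\sum_lM_l^{(1)}\otimes u_l,\qquad y=\sum_lM_l^{(j)}\otimes u_l^*.$$

The $u_l$ commute with the original letters, and $\tau_F(u_lu_{l'}^*)=\delta_{ll'}$. Thus

$$E_j=\varphi'\big(xT_2\cdots T_{j-1}\,y\,T_{j+1}\cdots T_{2q}\big).$$

By Lemma 5, $x/2$ and $y/2$ are contractions. If $q=1$, this gives $|E_2|\le4=4\mu_0$. If $q\ge2$, absorb both contractions into neighbouring letters. The result is a word of length $2q-2$ over $\mathcal A'$, so (4) gives $|E_j|\le4\mu_{q-1}$. Summing over the $2q-1$ values of $j$ proves the lemma. □

**Lemma 7 (Moment recursion).** *For every $q\ge1$, one has $\mu_q\le16(q+1)^2\mu_{q-1}$. Consequently $\mu_q^{1/(2q)}\le2(q+3)$.*

*Proof.* First let $q$ be odd, and let $w$ be a word of length $q$. Let $t_i$ be the value of $\varphi$ on the word obtained from $w^*w$ by moving its first $i$ letters to the end. Then $t_0=\varphi(w^*w)$ and $t_q=\varphi(ww^*)$ are both nonnegative. Since $q$ is odd,

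$$t_0+t_q=\sum_{i=0}^{q-1}(-1)^i(t_i+t_{i+1}).$$

Lemma 6 bounds each summand, so

$$\mu_q\le8q(2q-1)\mu_{q-1}\le16q^2\mu_{q-1}\qquad(q\text{ odd}).\tag{5}$$

Now let $q$ be even. Apply (4) to $w^*w$ with $i=q-1$ and $j=q+1$, and then apply (5) to the odd integer $q+1$. This gives

$$\mu_q^2\le\mu_{q-1}\mu_{q+1}\le16(q+1)^2\mu_{q-1}\mu_q.$$

As $\mu_q$ is finite, the recursion follows in this case too.

Iterating gives $\mu_q\le16^q((q+1)!)^2$. The geometric mean of $2,\dots,q+1$ is at most their arithmetic mean $(q+3)/2$, which proves the last assertion. □

*Proof of Theorem 1.* Write $T=\sum_lM_l\otimes\gamma_l$. The normalized trace of $\gamma_l\gamma_{l'}$ is $\delta_{ll'}$. Taking this trace on the second factor of $T^*T$ and of $TT^*$ gives $\sigma(M)\le\|T\|$.

For the upper bound, scale so that $\sigma(M)=1$, and let $\tau$ be the normalized trace on $M_K(\mathbb C)$. For a positive $Y\in M_K(\mathbb C)\otimes M_N(\mathbb C)$, averaging over the $K^2$ Weyl matrices of size $K$ gives

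$$\frac1{K^2}Y\le\frac1{K^2}\sum_g(W_g\otimes I)Y(W_g\otimes I)^*=I\otimes(\tau\otimes\mathrm{id})(Y).$$

Take $Y=(T^*T)^q$, a word of length $2q$. By (4),

$$\|T\|^{2q}\le K^2\sup_\psi(\tau\otimes\psi)(Y)\le K^2\mu_q.$$

With $q=\lfloor\log K\rfloor+1$, Lemma 7 yields

$$\|T\|\le2K^{1/q}(q+3)\le2e(4+\log K)\le6(4+\log K).$$

Finally, for $K=2^j$ take a Clifford system of $2j$ matrices of size $K$, and put $M_l=\overline{\gamma_l}$. Every $M_l\otimes\gamma_l$ fixes the standard maximally entangled vector. Hence $\|T\|=2j$, whereas $\sigma(M)=\sqrt{2j}$. □

Theorem 1 is itself an uncertainty relation. Let $M_l$ be Hermitian contractions of size $K$, and let $t_l$ be the expectation of $M_l\otimes\gamma_l$ in any joint state. Applying the theorem to the coefficients $t_lM_l$ gives

$$\sum_lt_l^2\le36(4+\log K)^2.$$

This extends the relation $\sum_l\langle\gamma_l\rangle^2\le1$ for anticommuting observables [21] to an observer with a $K$-dimensional quantum memory.

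## 3 Upper bounds and an attained spectrum

The matrices $c_l$ are real in the wedge basis. They satisfy

$$c_lc_{l'}+c_{l'}c_l=0,\qquad c_lc_{l'}^*+c_{l'}^*c_l=\delta_{ll'}I.$$

Therefore $\gamma_l=c_l+c_l^*$ and $\gamma_l'=i(c_l-c_l^*)$ form a Clifford system of $2m$ matrices. Write $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$.

**Lemma 8 (A sparse involution).** *For every list $S$, one has $U_S=U_S^*$, $U_S^2=I$ and $s_W(U_S)\le2m$.*

*Proof.* Weyl matrices multiply according to their labels, up to phases. These phases cancel in $W_g\otimes\overline{W_g}$, so $z_gz_h=z_{g+h}$ and $z_g^*=z_{-g}$. In particular, only the labels $\pm g_l$ occur in $U_S$. Rewrite (1) as

$$U_S=\frac1{\sqrt m}\sum_l\big(\operatorname{Re}z_{g_l}\otimes\gamma_l+\operatorname{Im}z_{g_l}\otimes\gamma_l'\big).\tag{6}$$

The $2m$ coefficients are Hermitian and commute with each other. All cross terms in the square therefore cancel. The remaining terms sum to $I$, because $(\operatorname{Re}z_g)^2+(\operatorname{Im}z_g)^2=I$. □

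**Lemma 9 (Two copies).** *For every prime $p\ge5$, some maximally entangled input to $\mathcal N_p\otimes\mathcal N_p$ has output with nonzero spectrum exactly $\nu_p$.*

*Proof.* Write $U=U_p$, and let $\overline{\mathcal N}_p$ be the channel defined with $\overline U$ in place of $U$. Let $\Omega$ be the standard maximally entangled unit vector on two copies of $\mathbb C^p\otimes B$. After regrouping factors, $\Omega=\Omega_p\otimes\Omega_B$. Since $U$ is a Hermitian unitary,

$$(U\otimes\overline U)\Omega=\Omega,\qquad(I\otimes\overline U)\Omega=(U\otimes I)\Omega.$$

The four branches of the product channel thus coincide in pairs:

$$(\mathcal N_p\otimes\overline{\mathcal N}_p)(\Omega\Omega^*)=\tfrac12\Omega_p\Omega_p^*+\tfrac12\operatorname{Tr}_{B\otimes B}\big((U\otimes I)\Omega\Omega^*(U\otimes I)\big).\tag{7}$$

The $2(p-1)$ labels $h=\pm(x,x^2)$, with $x\ne0$, are distinct and nonzero. In $U=\sum_hW_h\otimes C_h$, the coefficient $C_h$ is $(p-1)^{-1/2}\,\overline{W_h}$ tensored with $c_x$ or $c_x^*$. These coefficients are Hilbert–Schmidt orthogonal and have equal Hilbert–Schmidt norms.

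Hence the partial trace in (7) is the uniform mixture of the vectors $(W_h\otimes I)\Omega_p$. They are orthonormal and orthogonal to $\Omega_p$, so (7) has spectrum $\nu_p$.

It remains to remove the conjugation. Let $Re_j=e_{-j}$, so that

$$R\,\overline{W_{(x,x^2)}}\,R=W_{(-x,x^2)}.$$

Let $F$ be the unitary on $\Lambda(\mathbb C^{p-1})$ induced by the permutation $x\mapsto-x$. It satisfies $Fc_xF^*=c_{-x}$. With $Q=R\otimes R\otimes F$, we obtain $Q\overline UQ^*=U$, and therefore

$$\mathcal N_p(Q\rho Q^*)=R\,\overline{\mathcal N}_p(\rho)\,R.$$

The input $(I\otimes Q)\Omega$ proves the lemma. □

## 4 Lower bounds by compression

### 4.1 Rank uncertainty

*Proof of Theorem 2.* Define a map on $M_d(\mathbb C)$ by

$$\mathcal T(A)=\frac1{2m}\sum_l\big(W_{g_l}AW_{g_l}^*+W_{g_l}^*AW_{g_l}\big).$$

Conjugation by $W_{(a,b)}$ multiplies $W_{(u,v)}$ by $\omega_d^{bu-av}$. Thus $\mathcal T$ is diagonal in the Weyl basis. It fixes $I$, and its other eigenvalues have modulus at most $\lambda(S)$. Consequently

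$$\|\mathcal T(\Pi)\|\le\frac kd+\lambda(S)\Big\|\Pi-\frac kdI\Big\|_F\le\frac kd+\lambda(S)\sqrt k.\tag{8}$$

Put $A_l=m^{-1/2}\,\Pi W_{g_l}\Pi\otimes\overline{W_{g_l}}$, acting on $\operatorname{ran}\Pi\otimes\mathbb C^d$. This space has dimension $kd\le d^2$. By (6),

$$\Pi U_S\Pi=\sum_l\big(\operatorname{Re}A_l\otimes\gamma_l+\operatorname{Im}A_l\otimes\gamma_l'\big).$$

The coefficients are Hermitian, and the sum of their squares is

$$\frac12\sum_l(A_lA_l^*+A_l^*A_l)=\Pi\mathcal T(\Pi)\Pi\otimes I.$$

Theorem 1 and (8) now give (2).

For the parabola, the complete sum $\sum_{x\in\mathbb Z/p}\omega_p^{ux^2-vx}$ has modulus $\sqrt p$ when $u\ne0$. It vanishes when $u=0$ and $v\ne0$. Removing $x=0$ gives

$$\lambda(S)\le\frac{\sqrt p+1}{p-1}\le\frac2{\sqrt p}.$$

Since $k\le p$, the right side of (8) is at most $3\sqrt{k/p}$. As $12\sqrt3<21$, the first part of (3) follows.

Given $\xi\ne0$, let $\Pi$ project onto the sum of the column spaces of $\xi$ and $U_S\xi$. Then $\Pi U_S\Pi\xi=U_S\xi$, so

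$$\|\Pi U_S\Pi\|=1,\qquad k=\operatorname{rank}[\,\xi\ \ U_S\xi\,]\le\operatorname{rank}\xi+\operatorname{rank}U_S\xi.\tag{9}$$

For the parabola this forces $k\ge p/L_p^4$, which completes (3).

For general $d$ and $2\le s\le d$, choose $m=\lfloor s/2\rfloor$ independent uniform labels. Each of the $d^2-1$ averages defining $\lambda(S)$ has mean zero. By Hoeffding's inequality, its modulus exceeds $t$ with probability at most $2e^{-mt^2/2}$. Some list therefore has $\lambda(S)^2\le2\log(2d^2)/m$. Using $k/d\le\sqrt{k/m}$ in (2) and (9), we obtain

$$1\le144(2+\log d)^2\Big(1+\sqrt{2\log(2d^2)}\Big)\sqrt{k/m}.$$

Thus $k\ge cs/\log^5d$ for an absolute constant $c>0$, while $s_W(U_S)\le s$. □

### 4.2 Output spectra

For $\frac12\le t<1$ and an integer $n\ge1$, let $\nu(t,n)$ have one entry $t$ and $n$ entries $(1-t)/n$. In this notation $\nu_p=\nu(\frac12,2p-2)$.

We use two standard facts, valid for all $\alpha\in[0,\infty]$. If $x$ is majorized by $y$, then $H_\alpha(x)\ge H_\alpha(y)$. Also, the entropy $H_\alpha$ of a mixture is at least the smallest entropy of its components.

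**Lemma 10 (One copy).** *Let $p\ge5$ be prime, let $0<\delta\le\frac14$, and put $n=\lfloor\delta^3p/L_p^4\rfloor$. If $n\delta\ge1$, then the spectrum of every output of $\mathcal N_p$ is majorized by $\nu(\frac12+\delta,n)$.*

*Proof.* For orthogonal projections $P$ and $P'$,

$$\|P+P'\|=\left\|\begin{pmatrix}P&PP'\\P'P&P'\end{pmatrix}\right\|\le1+\|PP'\|.$$

Apply this to $P=\Pi$ and $P'=U_p\Pi U_p$, where $\Pi$ has rank $k$ on $\mathbb C^p$. By (3), every input state satisfies

$$\operatorname{Tr}\big(\Pi\,\mathcal N_p(\rho)\big)=\tfrac12\operatorname{Tr}\big(\rho(\Pi+U_p\Pi U_p)\big)\le\tfrac12+\tfrac12L_p(k/p)^{1/4}.$$

Maximizing over $\Pi$ bounds the sum of the $k$ largest output eigenvalues. The arithmetic–geometric mean inequality and the hypotheses give

$$\tfrac12L_p(k/p)^{1/4}\le\tfrac12\big(\delta^3k/n\big)^{1/4}\le\frac{3\delta}8+\frac k{8n}\le\delta+(k-1)\frac{1/2-\delta}n.$$

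For $k\le n+1$, this is the required comparison of partial sums. For larger $k$, the partial sum of $\nu(\frac12+\delta,n)$ is already $1$. □

**Lemma 11 (A second copy cannot lower the minimum).** *For every finite-dimensional channel $\mathcal N$ and every $\alpha\in[0,\infty]$, one has $H^{\min}_\alpha(\mathcal N\otimes\mathcal N)\ge H^{\min}_\alpha(\mathcal N)$.*

*Proof.* This is standard; we include an argument covering all orders. Regard the range of a Stinespring isometry as a matrix space $\mathcal V$. The outputs of pure inputs are the matrices $AA^*$ with $A\in\mathcal V$ and $\|A\|_F=1$.

It suffices to consider a pure two-copy input. It gives a block matrix $\Psi\in\mathcal V\otimes\mathcal V$ whose blocks $\Psi_{ij}$ lie in $\mathcal V$. The sum of the squared singular values after the $k$-th is the squared Hilbert–Schmidt distance to the matrices of rank at most $k$. Every block of such a matrix also has rank at most $k$. Hence this tail sum for $\Psi$ is at least the total of the tail sums for its blocks.

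The spectrum of $\Psi\Psi^*$ is therefore majorized by the average of the ordered spectra of $\Psi_{ij}\Psi_{ij}^*/\|\Psi_{ij}\|_F^2$. Here the average runs over nonzero blocks, with weights $\|\Psi_{ij}\|_F^2$. Each of these is a one-copy output spectrum, so the two facts above finish the proof. □

## 5 All Rényi orders and the optimal ratio

The next comparison is uniform in $\alpha$, including the transition at $\alpha=1$.

**Lemma 12 (Two-level spectra).** *Let $0\le\varepsilon\le\frac14$ and $\frac12\le t\le\frac12+\frac\varepsilon4$. Let $n,n'$ be positive integers with $\log n\ge(1-\varepsilon)\log n'$. Then, for all $\alpha\in[0,\infty]$,*

$$H_\alpha(\nu(t,n))\ge(1-4\varepsilon)H_\alpha(\nu(\tfrac12,n')).$$

*Proof.* By continuity we may assume $\alpha\notin\{1,\infty\}$. Put $\beta=1-\alpha$ and

$$G(w,x)=\frac1\beta\log\big(1+w(e^{\beta x}-1)\big),\qquad0\le w\le\tfrac12,\quad x\ge0.$$

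This function is nonnegative and nondecreasing in each variable. Direct calculation gives

$$H_\alpha(\nu(t,n))=\log\frac1t+G\Big(1-t,\log\frac{nt}{1-t}\Big).$$

Set $\theta=1-\varepsilon$ and $x=\log n'$. The hypotheses imply

$$\log\frac1t\ge\log2-\frac\varepsilon2\ge\theta\log2,\qquad1-t\ge\frac\theta2,\qquad\log\frac{nt}{1-t}\ge\theta x.$$

It therefore suffices to prove $G(\theta/2,\theta x)\ge(1-4\varepsilon)G(\frac12,x)$.

Suppose $\beta>0$. Then $G$ is concave in $w$ and vanishes at $w=0$. Also $\partial_xG\le1$ and $G(\frac12,x)\ge x/2$. Hence

$$G(\theta/2,\theta x)\ge\theta\big(G(\tfrac12,x)-\varepsilon x\big)\ge(1-\varepsilon)(1-2\varepsilon)G(\tfrac12,x),$$

which is enough.

Suppose $\beta<0$, and put $y=(1-e^{\beta x})/2\le\frac12$. Concavity gives $1-e^{\beta\theta x}\ge\theta(1-e^{\beta x})$. The function $f(y)=-\log(1-y)$ satisfies $f(y)\ge y$ and $f'(y)\le2$ on $[0,\frac12]$. Thus

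$$|\beta|\,G(\theta/2,\theta x)\ge f(\theta^2y)\ge f(y)-2(1-\theta^2)y\ge(1-4\varepsilon)f(y).$$

Since $f(y)=|\beta|\,G(\frac12,x)$, the claim follows. □

*Proof of Theorem 3.* Lemmas 11 and 9 give the second and third inequalities.

For the first, take $p$ large and set

$$\delta=\frac1{\log p},\qquad n=\Big\lfloor\frac{\delta^3p}{L_p^4}\Big\rfloor,\qquad n'=2p-2,\qquad\varepsilon=\max\Big\{4\delta,\frac{\log(n'/n)}{\log n'}\Big\}.$$

Here $n$ has order $p/\log^7p$, so $\varepsilon=O(\log\log p/\log p)$. Lemmas 10 and 12 give

$$H_\alpha^{\min}(\mathcal N_p)\ge H_\alpha(\nu(\tfrac12+\delta,n))\ge(1-4\varepsilon)H_\alpha(\nu_p)\tag{10}$$

for every $\alpha$. Enlarging $C$ covers the finitely many remaining primes.

For $p>2^{600}$, use $\delta=1/64$ instead. Then $n\ge2^{-19}p/L_p^4\ge64$, and

$$\frac{\log(n'/n)}{\log n'}\le\frac{20+4\log_2L_p}{\log_2p}.$$

The right side decreases with $p$. At $p=2^{600}$ we have $\log_2L_p<13.11$, so it is less than $0.121$. Thus (10) holds with $\varepsilon=0.121$. Since $1-4\varepsilon>\frac12$,

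$$2H^{\min}_\alpha(\mathcal N_p)>H_\alpha(\nu_p)\ge H^{\min}_\alpha(\mathcal N_p\otimes\mathcal N_p)$$

at every order. □

*Proof of Corollary 4.* The lower bound follows from (3) and (9). The map $\xi\mapsto2^{-1/2}[\,\xi\ \ U_p\xi\,]$ is a Stinespring isometry for $\mathcal N_p$ with range $\mathcal V_p$. Its tensor square sends the input of Lemma 9 to a matrix $\Psi\in\mathcal V_p\otimes\mathcal V_p$ such that $\Psi\Psi^*$ has nonzero spectrum $\nu_p$. Hence $\operatorname{rank}\Psi=2p-1$. □

For a fixed order and $p\to\infty$, Theorem 3 gives the following values, each up to a factor $1+o(1)$.

| order | one copy | two copies, product inputs | two copies, all inputs |
|---|---|---|---|
| $0\le\alpha<1$ | $\log p$ | $2\log p$ | $\log p$ |
| $\alpha=1$ | $\frac12\log p$ | $\log p$ | $\frac12\log p$ |
| $1<\alpha<\infty$ | $\frac\alpha{\alpha-1}\log2$ | $\frac{2\alpha}{\alpha-1}\log2$ | $\frac\alpha{\alpha-1}\log2$ |
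| $\alpha=\infty$ | $\log2$ | $2\log2$ | $\log2$ |

For fixed $\alpha<1$, the one-copy value is also asymptotically the largest that the output dimension allows.

## 6 Classical communication

The Holevo information of a channel is

$$\chi(\mathcal N)=\sup\Big[H_1\Big(\sum_iq_i\mathcal N(\rho_i)\Big)-\sum_iq_iH_1(\mathcal N(\rho_i))\Big],$$

where the supremum runs over finite ensembles of input states. The channel $\mathcal N_p$ is already Weyl covariant, so its entropy gap passes to $\chi$ without an auxiliary extension.

**Corollary 13.** *As the prime $p$ tends to infinity,*

$$\chi(\mathcal N_p)=\tfrac12\log p+O(\log\log p),\qquad\chi(\mathcal N_p\otimes\mathcal N_p)=\tfrac32\log p+O(\log\log p).$$

*Proof.* Fix a label $h$, and define phases $\zeta_l$ by $W_hW_{g_l}W_h^*=\zeta_lW_{g_l}$. The diagonal matrix with entries $\overline{\zeta_l}$ induces a unitary $D_h$ on the exterior algebra, and $D_hc_lD_h^*=\overline{\zeta_l}c_l$. By (1), the unitary $J_h=W_h\otimes I\otimes D_h$ commutes with $U_p$. Therefore

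$$\mathcal N_p(J_h\rho J_h^*)=W_h\,\mathcal N_p(\rho)\,W_h^*.$$

Take an entropy-minimizing input for $j$ copies, and conjugate each copy by $J_h$ with an independent uniform label. Every resulting output has the minimum entropy, and their average is maximally mixed. Hence

$$\chi(\mathcal N_p^{\otimes j})=j\log p-H_1^{\min}(\mathcal N_p^{\otimes j}).$$

Now apply Theorem 3 with $H_1(\nu_p)=\log2+\frac12\log(2p-2)$. □

## 7 Dependencies and status

The proofs use standard facts about states and minimal tensor products, majorization, best low-rank approximation, and the modulus of a quadratic Gauss sum. The free group appears only inside the proof of Theorem 1. Randomness is used only for the bound on $v_d(s)$ in general dimension. The operators $U_p$, the channels $\mathcal N_p$ and their two-copy inputs involve no random choice or search.

The best factor in Theorem 1 lies between orders $\sqrt{\log K}$ and $\log K$, and we do not determine it. The threshold $2^{600}$ has not been optimized.

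Optimality in Theorem 3 concerns the ratio of the two entropies. The additive gap at order one is $(\frac12+o(1))\log p$, half of the general ceiling $\log p$. At a fixed order greater than one, the gap stays bounded. The input dimension is exponential in the output dimension, and the regularized entropy of $\mathcal N_p$ is not computed.

Matrix coefficients are essential to the construction. Nothing here determines the scalar-coefficient profile $u_d(s)$ of [1] for prime factors at least $5$, or refutes a transfer formula for that profile.
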